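# Asymptotically Optimal Vehicle Routing under Heavy Load in an Unknown and Slowly Varying Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the planar $m$-vehicle Dynamic Traveling Repairman Problem when the arrival rate and the spatial density of the demands are unknown and change over time. Existing heavy-load guarantees describe the steady state of a fixed environment, and the best of them takes the density as an input. Without that input, the bound of Pavone, Frazzoli and Bullo doubles.

We consider a fixed fleet, Poisson arrivals, service times of finite variance, and a load factor within $O(\varepsilon)$ of one, overload included. The data vary on the time scale $\varepsilon^{-3}$, and the density may jump finitely often. First, we give a centralized policy that is told nothing about the demand process and whose scaled backlog follows a scalar differential equation as $\varepsilon\to0$. Second, we prove that no policy has an asymptotically smaller backlog *at any time* of a finite scaled horizon, even if it knows all future rates and densities. A second version of the policy has the same property among asymptotically unbiased policies. Finally, in a fixed environment, each version has finite mean system time at every load below one, and is asymptotically optimal in light load and, within its class, in heavy load. Under an $L^1$-Hölder condition on the density, no tuning is needed. Without it, the heavy-load statements hold in the limit of one design parameter.

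## I. Introduction

A fleet that answers service requests rarely knows the law that generates them, and that law rarely stays fixed. Demand moves between districts, and calm periods alternate with periods of overload. A routing policy should therefore be judged by the backlog it produces while such changes take place, as well as by its behavior long after they have stopped.

The standard model is the $m$-vehicle Dynamic Traveling Repairman Problem ($m$-DTRP), analyzed by Bertsimas and van Ryzin [2]–[4]. Their heavy-load policies are tuned to the arrival rate and to the spatial density $f$. Pavone, Frazzoli and Bullo [1] removed the dependence on the rate with their Divide & Conquer (DC) policy. To reach its best heavy-load constant, the DC policy still needs $f$, and the version that ignores $f$ has a constant twice as large. They ask for an unbiased heavy-load optimal policy that does not know $f$, and for adaptive policies in the biased case.

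Le Ny and Pappas [6] later gave a distributed policy that stabilizes the system without knowing $f$. Learning in light load is treated in [6], [7]. More recent work concerns moderate loads [8] and flexible service locations [9]. To our knowledge, no policy ignorant of $f$ has been proved optimal in heavy load, and no asymptotically exact result is available outside steady state.

This paper makes three contributions, all for a fixed fleet with Poisson arrivals and service times of finite variance.

First, we introduce the Learn & Buffer (LB) policy, which uses neither the arrival rate, nor the density, nor the service statistics, nor the speed. When the load stays within $O(\varepsilon)$ of one and the environment varies on the time scale $\varepsilon^{-3}$, its scaled backlog converges to the solution of the differential equation (5) below.

Second, we show that this solution is an asymptotic lower bound on the scaled backlog of every policy, simultaneously at all times of a finite scaled horizon. Thus neither knowing nor foreseeing the environment helps to leading order. The result has an unconstrained version and an asymptotically unbiased version.

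Third, in a fixed environment the LB policy is asymptotically optimal in both light and heavy load, for every $m$. Without knowing $f$, it has a heavy-load constant no larger than the one that [1, Theorem 4.2] obtains with $f$ known.

The heavy-load results hold for a parameter-free policy under an $L^1$-Hölder condition on the density, and otherwise as a design parameter tends to infinity. The LB policy is centralized, so it does not replace the distributed algorithms of [1] and [6].

Several ingredients are borrowed. The geometric subproblem is a stochastic version of the reordering buffer problem [13]. Cutting and splicing tours along a grid goes back to [10] and [12]. A shared queue of tours appears in [4], and waiting at an empirical median appears in [1] and [7]. The separation between fast routing and a slowly moving backlog follows the averaging principle for polling systems [14].

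Section II collects geometric tools, and Section III states the problem and reviews known results. Section IV studies the buffer problem. Section V presents and analyzes the LB policy, Section VI proves the matching lower bound, and Section VII concludes.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the $L^1$ norm and $f(S)=\int_S f$. The lower left corner of a square $S$ is $o_S$. The letter $C$ denotes a finite constant that may change from line to line. In Sections II and IV it is absolute.

### A. Tours in the Plane

Let $\mathrm{TSP}(P)$ be the length of a shortest tour through $P$. Any $j\ge1$ points in a square of side $a$, together with a corner, have a tour of length at most $Ca\sqrt j$ [11]. For $j$ independent uniform points in $[0,1]^2$, we have $\mathbb E\,\mathrm{TSP}/\sqrt j\to\beta$, where $\beta\approx0.712$ [10].

*Lemma 2.1 (Splicing and cutting):*

(a) Suppose $j\geq 1$ squares with disjoint interiors lie in $[0,1]^2$, and each contains a possibly empty polygonal path. Then the origin and all the vertices have a tour whose length exceeds the total length of the paths by at most $C\sqrt j$.

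(b) Suppose $m$ polygonal paths in $[0,1]^2$, of total length $l$, pass through a finite set $P$ that avoids the lines of a grid of side $a$. Then, summing over the grid squares,
$$\sum_S\mathrm{TSP}\big((P\cap S)\cup\{o_S\}\big)\le l+C(m+1/a).$$

*Proof:* (a) Tour the origin and the corners, and join both ends of each path to its corner. The sides of the squares sum to at most $\sqrt j$.

(b) Join the paths into one closed polygon at a cost of at most $m\sqrt2$. For each $S$, take the arcs of the polygon in the interior of $S$, add the boundary of $S$, and pair up consecutive arc endpoints along the boundary. This gives a connected Eulerian graph and adds length at most $8a$. If the whole polygon is interior to $S$, join it to $o_S$ by a doubled edge instead. Sum over the $a^{-2}$ squares. ∎

### B. Two Functionals of a Density

For a probability density $f$ on $[0,1]^2$ and $\alpha\in\{2/3,1\}$, let
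$$\Phi(f)=\Big(\int f^{2/3}\Big)^{3/2}\quad(\alpha=2/3),\qquad \Phi(f)=\int f^{1/2}\quad(\alpha=1).$$
In both cases $0<\Phi(f)\le1$, and $\Phi(f)=\int_{f>0}f/\sqrt w$ for $w=f^\alpha/\int f^\alpha$. Since $|\int f^p-\int g^p|\le\|f-g\|^p$ for $0<p<1$,
$$|\Phi(f)-\Phi(g)|\le C\|f-g\|^{1/2}.\tag{1}$$

### C. The Multi-Median Problem

For $P=(p_1,\dots,p_m)$, let $H_m(P)$ be the mean distance from a point with density $f$ to the nearest $p_i$, and let $H_m^*=\min_PH_m(P)$. An *empirical $m$-median* minimizes the corresponding sample mean. The integrand is bounded and Lipschitz in $P$, so sample means converge uniformly in $P$. Hence the expected value of $H_m$ at an empirical $m$-median tends to $H_m^*$ as the sample grows.

## III. Problem Formulation and Existing Results

### A. Problem Formulation

The environment $\mathcal Q$ is compact and convex, and we choose units so that $\mathcal Q\subset[0,1]^2$. There are $m$ vehicles with speed at most $v$. Demands arrive as a Poisson process with bounded rate $\lambda(t)$, and a demand arriving at time $t$ has an independent location with density $f_t$ on $\mathcal Q$. Densities are extended by zero outside $\mathcal Q$.

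On-site service is not interrupted. Service times are i.i.d. and independent of the arrivals, with mean $\bar s>0$ and finite variance. Put $\mu=m/\bar s$ and $\varrho=\lambda/\mu$. The initial state is deterministic, with no service in progress.

A policy is any causal, possibly randomized, rule. It may know the functions $\lambda(\cdot)$ and $f_\cdot$ in advance, and it may observe a service time once that service has begun. Simultaneous events are processed one at a time.

The *backlog* $W(t)$ is the number of demands whose service has not begun, and $W_S(t)$ counts those in $S$. When $\lambda$ and $f$ are constant, we define the mean system time through Little's formula:
$$\bar T=\bar s+\bar W/\lambda,\qquad \bar W=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tW.$$

*Definition 3.1 (Heavy-load regimes):* In the *time-varying regime* with horizon $\bar\tau$, we let $\varepsilon\to0$ with
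$$\varrho(t)=1-\varepsilon\,\theta(\varepsilon^3t),\qquad f_t=\varphi_{\varepsilon^3t},\qquad \varepsilon^2W(0)\to q_0\in[0,\infty).$$
Here $\theta$ is bounded and measurable, of either sign. The interval $[0,\bar\tau]$ is a finite union of intervals, called *pieces*, on each of which $\tau\mapsto\varphi_\tau$ is uniformly continuous in $L^1$. The initial locations are arbitrary.

In the *stationary regime*, $\theta\equiv1$ and $\varphi\equiv f$ on $[0,\infty)$, and $W(0)$ is arbitrary.

We say that *condition (H)* holds if, for some $\nu>0$, all $z\in\mathbb R^2$, and all $\tau,\tau'$ in a common piece,
$$\|\varphi_\tau(\cdot+z)-\varphi_{\tau'}\|\le C(|z|+|\tau-\tau'|)^\nu .$$
For example, a fixed density of bounded variation satisfies (H).

Unbiased service means that each region bears a share of the waiting equal to its share of the demands.

*Definition 3.2:* A family of policies indexed by $\varepsilon$ is *asymptotically unbiased* if, for every square $S$, the process $\mathcal D_S(t)=\int_0^t\big(W_S(t')-f_{t'}(S)W(t')\big)dt'$ satisfies:

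- in the time-varying regime, $\varepsilon^5\sup_{t\le\bar\tau/\varepsilon^3}|\mathcal D_S(t)|\to0$ in probability;
- in the stationary regime, $\varepsilon^2\limsup_{t\to\infty}|\mathbb E\,\mathcal D_S(t)|/t\to0$.

Only accumulated waiting is constrained, so the backlog of a region may rise and fall between visits. By Little's law, a policy in steady state that is unbiased in the sense of [1], [4] satisfies the second condition.

In Sections III, V and VI, constants may depend on the problem data, but not on $\varepsilon$ or on the policy parameters $n$ and $r$ introduced below.

### B. Existing Results

In light load, $\liminf_{\lambda\to0}\bar T\ge\bar s+H_m^*/v$ for all policies [3]. In heavy load, the known guarantees have the form
$$\bar T\le(1+o(1))\,\mathsf K\,\frac{\lambda\,\Phi(f)^2}{m^2v^2(1-\varrho)^2},\tag{2}$$
with $\alpha=1$ for unbiased service and $\alpha=2/3$ for unconstrained service.

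The policies of [4] approach $\mathsf K=\beta^2/2$ using all the problem data. For $m=1$ and $\alpha=1$, Theorem 4.2 of [1] gives $\mathsf K=(1+1/r)\beta^2/2$ for the DC policy with $r$ subregions. That policy needs $f$ unless $r=1$.

Lower bounds of the form (2) are proved in [4] with a smaller constant, and $\beta^2/2$ is conjectured there. The bound with $\beta^2/2$ is quoted in [1] with reference to [4], [5]. We neither use nor assert it. All heavy-load optimality claims below rest on the lower bound of Section VI.

### C. Toward Policies that Are Optimal at All Times

Let $R(t)$ be the total residual time of the services in progress. Let $U(t)$ be the total vehicle time in $[0,t]$ not spent in on-site service, and put $Z=W+R/\bar s$. Under every policy,
$$dZ=(\lambda-\mu)\,dt+dU/\bar s+dM.\tag{3}$$
The martingale $M$ is the compensated arrival count plus the sum of $s_i/\bar s-1$ over the services begun, where $s_i$ are their durations.

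Let $t_1\le t_2$ be stopping times, and condition on the history at $t_1$. The expected number of services begun between them is at most $W(t_1)+C\,\mathbb E(t_2-t_1)$. Let $s_{\max}$ be the longest of these services. Wald's identity and Doob's inequality give
$$\mathbb E\Big[\sup_{[t_1,t_2]}|M-M(t_1)|^2+[M]_{t_2}-[M]_{t_1}+s_{\max}^2\Big]\le C\big(W(t_1)+\mathbb E(t_2-t_1)\big).\tag{4}$$
For $t_1=0$ the same bound holds for $\mathbb E\int_0^{t_2}R$, since a service of length $s$ contributes at most $s^2/2$.

By (3), a policy influences the drift of the backlog only through $U$. We shall show that, with backlog $n$, the least possible travel per demand is asymptotically $\gamma\Phi(f_t)/\sqrt n$, where $\gamma$ is the constant of Section IV. This leads to the equation
$$\dot q(\tau)=\mu\Big(\frac{c(\tau)}{\sqrt{q(\tau)}}-\theta(\tau)\Big),\qquad c(\tau)=\frac{\gamma\,\Phi(\varphi_\tau)}{v\bar s},\qquad q(0)=q_0.\tag{5}$$

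The set $\{\varphi_\tau\}$ is relatively compact in $L^1$, so $c$ lies between positive constants. The right side of (5) is therefore positive near $q=0$, and a positive solution exists for $q_0>0$. The right side also decreases in $q$, so the distance between two solutions cannot increase. This gives uniqueness and, by a monotone limit, a solution for $q_0=0$ that is positive for $\tau>0$.

## IV. Buffer Schemes

A *scheme* $\sigma$ of length $K$ receives $K$ points of $[0,1]^2$, one at a time. After each input it may append some of the points received so far to an output list, possibly using independent randomness. After the last input, every point must be listed.

Let $h_j$ be the number of unlisted points after step $j$, so that $h_0=h_K=0$. The *cost* is the length of the polygon that starts at the origin, follows the list, and returns to the origin. It is at most $3K$. For independent uniform inputs, define
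$$\ell(\sigma)=\frac{\mathbb E[\text{cost}]}K,\qquad b(\sigma)=\frac1K\sum_{j=1}^K\mathbb E\,h_j .$$
The scheme has *capacity* $B$ if $h_j\le B$ for all $j$ and all inputs. Let $L(B)$ be the infimum of $\ell(\sigma)$ over schemes of capacity $B$.

Our policy needs a hard capacity, whereas the lower bound only controls the mean occupancy $b$. The next lemma connects the two.

*Lemma 4.1:* The limit $\gamma=\lim_{B\to\infty}\sqrt B\,L(B)$ exists, and $0<\gamma\le\beta/\sqrt2$. Moreover, for every scheme $\sigma$ and every $u>0$,
$$\ell(\sigma)\ge\frac{\gamma}{\sqrt{b(\sigma)+u}}-\frac Cu.\tag{6}$$

*Proof:* Fix $u$ and a scheme $\sigma$ with parameters $K,\ell,b$. For large $J$ we build a scheme $\sigma'$ of length $J^3$ and capacity $(b+u)J^2$.

Divide the unit square into $J^2$ equal squares. Each runs independent rescaled copies of $\sigma$ on successive blocks of $K$ of its own inputs. Beforehand, each is fed a number of uniform dummy points, chosen independently and uniformly from $\{0,\dots,K-1\}$.

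Genuine points listed by the small squares enter a bin. When the bin holds at least $uJ^2/2$ points, $\sigma'$ lists them all along the tour of Lemma 2.1(a). After the last input, it lists all remaining points along a shortest tour through the origin. If the small squares ever have more than $(b+u/2)J^2$ unlisted points, we declare *failure*: $\sigma'$ lists everything at that step and lists later inputs on arrival. The capacity bound thus holds for all inputs.

Condition on which square receives each input. At any step, the numbers of unlisted points in the small squares, dummies included, are independent and lie in $[0,K]$. Each has mean $b$, because the position within the block is uniform. By Hoeffding's inequality, failure has probability at most $J^3\exp(-u^2J^2/2K^2)$, so its contribution to the expected cost tends to zero.

A square with $j$ inputs uses at most $j/K+2$ blocks. The lists of the small squares therefore have expected total length at most $(J^3+2KJ^2)\ell/J$. The bin is emptied at most $2J/u$ times, at an extra cost of $CJ$ each. The final tour costs $O(J)$. Hence $\ell(\sigma')\le(\ell+C/u+o(1))/J$. Since $L$ is nonincreasing,
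$$\limsup_{B\to\infty}\sqrt B\,L(B)\le\sqrt{b+u}\,(\ell+C/u).\tag{7}$$

Apply (7) to nearly optimal schemes of capacity $B$, with $u=B^{3/4}$. This shows that the upper limit is at most the lower limit. So $\gamma$ exists, and (7) becomes (6).

The scheme that waits for all $K$ points and lists them along a shortest tour has $b=(K-1)/2$ and $\ell\sim\beta/\sqrt K$. Taking $u=K^{3/4}$ gives $\gamma\le\beta/\sqrt2$.

For positivity we use a nearest-neighbor argument, as in [2]. Consider two consecutive points in the list of a scheme of capacity $B$. When the later of the two arrives, the earlier one is either unlisted or last in the list. The new point is within distance $z$ of one of these at most $B+1$ points with probability at most $(B+1)\pi z^2$, and it lies on at most two edges. For $z=1/(2\sqrt{\pi(B+1)})$, at least half of the $K-1$ edges of the list are therefore longer than $z$ in expectation. Thus $\ell\ge z/4$ for $K\ge2$, and this also holds for $K=1$. Hence $\gamma>0$. ∎

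For each integer $k\ge6$, fix a scheme $\sigma_k$ of capacity $k^4$ with $\ell(\sigma_k)\le(1+1/k)L(k^4)$, and call its length $K_k$. Then $k^2\ell(\sigma_k)\to\gamma$. These schemes do not depend on any problem data.

## V. The Learn & Buffer Policy

The policy has an exponent $\alpha\in\{2/3,1\}$ and a design parameter $r\in\{6,7,\dots\}\cup\{\infty\}$. Given a backlog $n$, let $k=r$ if $r<\infty$. If $r=\infty$, let $k$ be the largest integer $k\ge6$ with $k^3K_k\le\log n$. Put
$$\delta=1/k,\qquad B=k^4,\qquad K=K_k,\qquad D=n^{5/4},\qquad G=\lceil n^{1/8}\rceil .$$
Fix $n_0\ge2$, depending only on $m$ and $r$, such that for all $n\ge n_0$ the integer $k$ exists and
$$k\le\log n,\qquad m\lceil n^{3/4}\rceil\le\delta n,\qquad n\ge2k^7G^2.\tag{8}$$

A vehicle that has set out for a demand is *committed* to it: it travels straight there at full speed and serves it, whatever else happens.

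To *dispatch* a batch of demands, order it along a shortest tour and cut it into the fewest possible segments of at most $\lceil n^{3/4}\rceil$ consecutive demands. These segments join a shared first-come, first-served queue. A free vehicle takes the first segment and serves it in order.

---

**Algorithm 1: Learn & Buffer (LB) Policy**

1. While $W<n_0$, send the nearest free vehicle to the oldest waiting demand to which no vehicle is committed, whenever both exist. If the system is empty, move the vehicles to an empirical $m$-median of the past demands, if any.
2. When $W\ge n_0$, begin an *epoch* at the current time $t_0$, with $n=W(t_0)$. Discard all earlier plans except commitments, and dispatch all other waiting demands as one batch. Steps 3–5 apply during the epoch.
3. *(Learn.)* Until $t_0+\sqrt n$, put new demands in a bin. Let $\hat f$ be their histogram density on the $G\times G$ grid (uniform if there are none), and set $w=(1-\delta)\hat f^\alpha/\int\hat f^\alpha+\delta$. Divide each grid square $\Gamma$ into $J_\Gamma^2$ equal square *cells*, where $J_\Gamma=\big\lfloor\sqrt{(1-3\delta)\,n\,w(\Gamma)/B}\big\rfloor$.
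4. *(Buffer.)* From then on, each cell applies rescaled copies of $\sigma_k$ to successive blocks of $K$ of its arrivals and concatenates the lists. At its $(i+B)$th arrival, it moves the $i$th entry of its list to the bin.
5. Whenever the bin holds at least $\delta n$ demands, dispatch them as one batch.
6. End the epoch at time $t_0+D$, or earlier as soon as $W\le(1-\delta)n$. Return to step 1.

---

Step 4 is well defined because $\sigma_k$ has capacity $B$. After $j$ arrivals, a cell holds exactly $\min(j,B)$ demands.

During an epoch, the cells hold at most $(1-3\delta)n$ demands, the bin holds fewer than $\delta n$, and at most $\delta n$ are assigned to vehicles. Since $W>(1-\delta)n$, the shared queue is nonempty. Hence *no vehicle idles during an epoch*.

### A. Analysis of the LB Policy in Light Load

*Theorem 5.1 (Light load):* For a constant rate $\lambda$, any fixed density $f$, and all $m$, $\alpha$, $r$, the LB policy satisfies $\bar T\to\bar s+H_m^*/v$ as $\lambda\to0$.

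*Proof:* Say that the system is *at rest* if it is empty and the vehicles have reached the empirical $m$-median. A *cycle* runs from an arrival that finds the system at rest to the next time of rest.

At each moment of a cycle, some vehicle is approaching a demand, serving one, or moving to the median. Charge the last activity to the demand completed most recently. Then demand $i$ accounts for at most $s_i+2\sqrt2/v$ units of time, all after its arrival. So the cycle lies within the busy period of an M/G/1 queue with these service times.

Let that busy period have length $\mathcal B$ and $\mathcal N$ customers. By the standard moment formulas [15, Ch. 5], $\mathbb E\mathcal B^2$ stays bounded and $\mathbb E(\mathcal N-1)^2\to0$ as $\lambda\to0$. The demands after the first wait at most $(\mathcal N-1)\mathcal B$ in total, and this has mean $o(1)$. The first demand waits $H_m(P_t)/v$ on average, where $P_t$ is the empirical $m$-median of the arrivals before time $t$.

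Cycles begin at rate at most $\lambda$. For small $\lambda$, the waiting before the first rest has finite mean, by the same comparison. Since $\mathbb E H_m(P_t)\to H_m^*$, we obtain $\bar W\le\lambda(H_m^*/v+o(1))$. The reverse inequality was recalled in Section III-B. ∎

### B. Analysis of the LB Policy in Heavy Load

We call a nonnegative quantity *negligible* if it has both of the following properties:

- its $\limsup$ as $\varepsilon\to0$ tends to zero as $r\to\infty$ through finite values;
- if (H) holds and $r=\infty$, it tends to zero as $\varepsilon\to0$.

*Theorem 5.2 (Heavy load):* The LB policy has the following properties.

(i) In the time-varying regime, with $q$ given by (5), $\ \mathbb E\sup_{\tau\le\bar\tau}\big(\varepsilon^2W(\tau/\varepsilon^3)-q(\tau)\big)^+$ is negligible.

(ii) In a fixed environment, $\bar T<\infty$ for all $\varrho<1$, $f$ and $r$. In the stationary regime, $(\varepsilon^2\lambda\bar T-c^2)^+$ is negligible.

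(iii) If $\alpha=1$, then for every square $S$ the quantity
$$\frac{\varepsilon^2}{t}\,\mathbb E\int_0^t|W_S(t')-f_{t'}(S)W(t')|\,dt'$$
is negligible at $t=\bar\tau/\varepsilon^3$. In the stationary regime, so is its $\limsup$ as $t\to\infty$.

The proof rests on two estimates for a single epoch and a drift argument. In the time-varying regime, we extend the data beyond $\bar\tau$ by one more piece, with $\theta=1$ and $\varphi=\varphi_{\bar\tau}$. This does not affect the system before time $\bar\tau/\varepsilon^3$.

For one epoch, let $T$ be its duration, $A_e$ its number of arrivals, and $U_e$ the increment of $U$. Write $\int_e$ for an integral over the epoch and $\mathbb E_0,\mathbb P_0$ for conditioning on the history at its start. Put
$$\Xi=U_e/\bar s+\sup_{[t_0,t_0+T]}|M-M(t_0)|.$$

*Lemma 5.3 (Arbitrary epochs):* Every epoch satisfies
$$\mathbb E_0U_e\le C\frac{\log n}{\sqrt n}\,\mathbb E_0T,\qquad \mathbb E_0\Xi^2\le Cn^{1/3}\,\mathbb E_0T,\tag{9}$$
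$$R(t_0)\,z\le z^2+4m\int_eR\qquad\text{for }0\le z\le mT.\tag{10}$$

*Proof:* No vehicle idles, and reaching a segment or a previously committed demand takes distance at most $\sqrt2$. By (8), a batch of size $j$ has at most $2jn^{-3/4}$ segments. The first batch has a tour of length at most $C\sqrt n$. Thus
$$vU_e\le C\sqrt n+CA_en^{-3/4}+\sum_{\text{later batches}}\mathrm{TSP}(\text{batch}).\tag{11}$$
A later batch has size $j\ge\delta n$, so its tour has length at most $Cj/\sqrt{\delta n}$. Hence
$$U_e\le C\big(\sqrt n+A_e/\sqrt{\delta n}\big).\tag{12}$$

Next we bound the duration from below. During the epoch, $R\le R(t_0)+ms_{\max}$. An early end requires $W$ to fall by $\delta n$. So (3), (4) and Markov's inequality give, for $t\le D$,
$$\mathbb P_0(T<t)\le\frac{t\sup(\mu-\lambda)^++C\sqrt{n+t}}{\delta n}.\tag{13}$$
Taking $t=\min(D,\delta n/4\mu)$ shows that $\mathbb E_0T\ge\delta n/C$ for all $n$ above a constant.

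For the remaining $n$, note that an early end requires more than $m$ services to begin. With probability at least $\mathbb P(s_1\ge\bar s)^m>0$, the first $m$ of them all last at least $\bar s$, and then $T\ge\min(D,\bar s)$. So $\mathbb E_0T\ge\delta n/C$ in all cases.

Optional stopping and $T\le D$ give $\mathbb E_0A_e\le C\,\mathbb E_0T$ and $\mathbb E_0A_e^2\le CD\,\mathbb E_0T$. Now (9) follows from (4), (12) and $1/\delta\le\log n$.

Inequality (10) is trivial if $R(t_0)\le z$. Otherwise, since $R$ decreases at rate at most $m$, we have $R\ge R(t_0)/2$ during the first $z/2m$ units of time. ∎

Call an epoch *regular* if $\varepsilon^{-1}\le n\le\varepsilon^{-9/4}$ and $[\varepsilon^3t_0,\varepsilon^3(t_0+D)]$ lies in one piece. In this range $D\le\varepsilon^{-45/16}$, so $\varepsilon^3D\to0$. The irregular epochs with $n$ in this range have total duration at most $C\varepsilon^{-45/16}$.

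*Lemma 5.4 (Regular epochs):* For each $\eta>0$ there is $r_0$ with the following property. Suppose that $r_0\le r<\infty$, or that $r=\infty$ and (H) holds. Then, uniformly over regular epochs, $\mathbb P_0(T=D)\to1$ as $\varepsilon\to0$, and for small $\varepsilon$
$$\mathbb E_0U_e/\bar s\le\mu\big(c(\varepsilon^3t_0)+\eta/2\big)D/\sqrt n.\tag{14}$$
If $\alpha=1$, then also, for each fixed square $S$ and small $\varepsilon$,
$$\mathbb E_0\int_e|W_S-f_t(S)W|\,dt\le\eta nD+C\varepsilon^{-1}\mathbb E_0\int_eR.\tag{15}$$

*Proof:* The first claim is (13) with $t=D$ and $\mu-\lambda\le C\varepsilon$. For the other two, we let steps 3–5 run on all of $I=[t_0,t_0+D]$, even if the epoch ends earlier. This can only increase the right side of (11). Let $\bar\lambda=\sup\lambda=\mu+O(\varepsilon)$.

*Estimation error.* Let $\bar f$ be the average of $f_{t_0}$ over the squares of the $G\times G$ grid. Put
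$$\omega=\sup_{t\in I}\|f_t-\bar f\|,\qquad \Delta=\sup_{t\in I}\|f_t-\hat f\|.$$
Given its size $j\ge1$, the learning sample is i.i.d. from a mixture of the $f_t$. The mean of $\hat f$ is then within $\omega$ of $\bar f$. By the Cauchy–Schwarz inequality, the expected distance of $\hat f$ from its mean is at most $G/\sqrt j$. The sample size is Poisson with mean at least $\mu\sqrt n/2$, so $\mathbb E_0\Delta\le2\omega+Cn^{-1/8}$.

Compactness and uniform continuity give $\omega\to0$. Under (H), $\omega$ is bounded by a positive power of $\varepsilon$, while for $r=\infty$ we have $k^3K\le\log n$. In both cases of the lemma, therefore,
$$k^3K\,\mathbb E_0\Delta\to0,\qquad Kn^{-1/4}\to0.\tag{16}$$

*Size of the cells.* By (8), $J_\Gamma\ge k$, so rounding down loses at most a factor $1-\delta$. Regarded as a function on $[0,1]^2$, the cell side $a$ satisfies
$$a\le(1+C\delta)\sqrt{B/(nw)},\qquad a_{\max}\le Ck^{5/2}/\sqrt n .$$
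By Section II-B, for $t\in I$,
$$\int f_t\,a\le(1+C\delta)\sqrt{B/n}\;\Phi(\hat f)+a_{\max}\Delta.\tag{17}$$
There are at most $n/B$ cells, so their sides sum to at most $\sqrt n$.

*Travel.* Condition on $\hat f$, and then on the times and cells of the later arrivals. Couple each location maximally, and independently, with a uniform point of its cell. Since $\hat f$ is constant on cells, $f_t$ is within $2\Delta$ of its own average over cells. Given $\hat f$, the expected number of locations changed by the coupling is thus at most $\bar\lambda D\Delta$.

A cell of side $a$ with $j$ arrivals uses at most $j/K+1$ blocks; complete the last one with uniform dummy points. With uniform inputs, a block costs $K\ell(\sigma_k)a$ on average. A block containing a changed location costs at most $3Ka$. Given $\hat f$, the lists of the cells therefore have expected total length at most
$$\bar\lambda D\Big(\ell(\sigma_k)\sup_{t\in I}\int f_t\,a+3Ka_{\max}\Delta\Big)+3K\sqrt n.\tag{18}$$

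A later batch consists of learning demands and, from each cell, a run of consecutive entries of its list. Different batches use disjoint runs. By Lemma 2.1(a), the tours of these batches exceed the total length of the lists by at most $C\sqrt{n/B}$ per batch and $2\sqrt2$ per learning demand. The expected number of batches is at most $\bar\lambda D/(\delta n)$. So the expected excess is at most $C\bar\lambda D/(k\sqrt n)+C\sqrt n$.

Combining this with (1), (11) and (16)–(18),
$$v\,\mathbb E_0U_e\le\frac{\mu D}{\sqrt n}\Big(k^2\ell(\sigma_k)\,\Phi(f_{t_0})+\frac Ck+o(1)\Big).$$
Since $k^2\ell(\sigma_k)\to\gamma$, this proves (14).

*Spatial balance.* Let $\alpha=1$, so that $\|w-f_t\|\le2\delta+\Delta$ on $I$. Let $N(t)$ be the number of demands held in cells.

The grid squares meeting the boundary of $S$ have area $O(1/G)$, and hence $f_t$-mass $o(1)$ by compactness. So at most $n(f_t(S)+2\delta+\Delta+o(1))$ of the held demands lie in $S$, and likewise for the complement of $S$. Since $W>(1-\delta)n$ during the epoch,
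$$|W_S-f_t(S)W|\le(W-n)^++(n-N)+n(3\delta+\Delta+o(1)).\tag{19}$$

By (3), $W-n\le C\varepsilon D+\Xi+R(t_0)/\bar s$. By (9), and (10) with $z=\varepsilon T$,
$$\mathbb E_0\int_e(W-n)^+\le o(nD)+C\varepsilon^{-1}\mathbb E_0\int_eR.$$

It remains to show that the cells fill up. Their total capacity is at least $(1-5\delta)n$, and each has $w$-mass at least $B/n$. Let $f'$ be the location density of the arrivals during $(t_0+\sqrt n,t_0+n^{9/8}]$. The cells with $f'$-mass below $B/2n$ have total capacity at most $2n\|w-f'\|\le2n(2\delta+\Delta)$. During this period, every other cell receives a Poisson number of arrivals with mean at least $Bn^{1/8}/C$. It therefore fills with probability $1-o(1)$, and then stays full.

Thus $\mathbb E_0(n-N(t))\le(C\delta+o(1))n$ for $t\ge t_0+n^{9/8}$. Since $n^{9/8}=o(D)$, integrating (19) gives (15). ∎

Now fix a small $\eta>0$ and take $r$ as in Lemma 5.4. Let $\tilde q$ solve (5) with $c$ replaced by $c+2\eta$ and with $\tilde q(0)=q_0+\eta$. In the stationary regime, take $q_0=0$. Then $\eta\le\tilde q\le C$ on $[0,\infty)$. With $c$ evaluated at $\varepsilon^3t$, define
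$$x(t)=\frac{\tilde q(\varepsilon^3t)}{\varepsilon^2},\qquad \kappa=\frac{\mu(c+2\eta)}{\sqrt x},\qquad \kappa'=\frac{\mu(c+\eta)}{\sqrt x},\qquad Y=Z-x.$$
Then (3) becomes
$$dY=dU/\bar s-\kappa\,dt+dM.\tag{20}$$

*Lemma 5.5 (Average excess):* With constants that may depend on $\eta$, for small $\varepsilon$ and uniformly in $t>0$,
$$\mathbb E\int_0^tY^+\le C\varepsilon^{-1}\big(Y^+(0)^2+W(0)\big)+o(\varepsilon^{-2})\,(t+\varepsilon^{-3}).$$

*Proof:* Let $\zeta$ be the end of the epoch in progress at time $t$, or $\zeta=t$ if there is none. Then $\zeta-t$ is at most the $5/4$ power of the number of demands seen by time $t$. So $\zeta$ has all moments, and both $\sup_{[0,\zeta]}Z$ and the total variation of $M$ on $[0,\zeta]$ are square integrable. This justifies the optional stopping and the sums below.

The function $\psi(y)=(y^+)^2$ satisfies $\psi(y+z)\le\psi(y)+2y^+z+z^2$. Apply it to (20), and use (4) and $\psi\ge0$:
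$$2\,\mathbb E\int_0^\zeta(\kappa-\kappa')Y^+\le Y^+(0)^2+C(W(0)+\mathbb E\zeta)+2\,\mathbb E\int_0^\zeta Y^+(dU/\bar s-\kappa'dt).\tag{21}$$
Outside epochs $W<n_0\le x$, so $Y^+\le R/\bar s$. These times contribute at most $C\int R$ to the last integral.

Let $\mathcal I$ be the contribution of one epoch. During the epoch, $Y^+\le(n-x(t_0))^++R(t_0)/\bar s+\Xi$. By (9), and (10) with $z=U_e$,
$$\mathbb E_0\mathcal I\le C\Big((n-x(t_0))^+\frac{\log n}{\sqrt n}+n^{1/3}\Big)\mathbb E_0T+C\,\mathbb E_0\int_eR-\mathbb E_0\int_e\kappa'Y^+.\tag{22}$$
All the terms in $R$ together have expectation at most $C(W(0)+\mathbb E\zeta)$. We set them aside and distinguish four kinds of epoch. Note that $\kappa$, $\kappa'$ and $\kappa-\kappa'$ all lie between $\varepsilon/C$ and $C\varepsilon$.

1. *$n>\varepsilon^{-9/4}$.* Here $Y\ge n/2$ throughout the epoch. So (22) gives at most $(C\sqrt n\log n-\varepsilon n/C)\,\mathbb E_0T\le-\varepsilon^{-1}\mathbb E_0T$.

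2. *$n\le x(t_0)$.* Here (22) gives at most $C\varepsilon^{-2/3}\,\mathbb E_0T$.

3. *$x(t_0)<n\le\varepsilon^{-9/4}$, irregular.* By (22), these epochs contribute in total at most $C\varepsilon^{-9/8}\log(1/\varepsilon)\,\varepsilon^{-45/16}=o(\varepsilon^{-4})$.

4. *$x(t_0)<n\le\varepsilon^{-9/4}$, regular.* Here $\kappa'=(1+o(1))\kappa'(t_0)$ during the epoch, so Lemma 5.4 gives $\mathbb E_0U_e/\bar s\le\mathbb E_0\int_e\kappa'$. Since $|Y-Y(t_0)|\le\Xi+\int_e\kappa$,
$$\mathcal I\le Y^+(t_0)\Big(U_e/\bar s-\int_e\kappa'\Big)+\Big(\Xi+\int_e\kappa\Big)^2 .$$
Therefore $\mathbb E_0\mathcal I\le C(n^{1/3}+\varepsilon^2D)\,\mathbb E_0T\le C\varepsilon^{-13/16}\,\mathbb E_0T$.

In (21), the negative terms from epochs of the first kind absorb their share of $C\,\mathbb E\zeta$. The rest of $[0,\zeta]$ has length at most $t+\varepsilon^{-3}$. Hence
$$\frac\varepsilon C\,\mathbb E\int_0^tY^+\le Y^+(0)^2+CW(0)+C\varepsilon^{-13/16}(t+\varepsilon^{-3})+o(\varepsilon^{-4}),$$
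which is the claim. ∎

*Proof of Theorem 5.2:*

(i) Let $t_*=(\bar\tau+1)/\varepsilon^3$. For small $\varepsilon$ we have $Y(0)\le0$, so Lemma 5.5 gives $\mathbb E\int_0^{t_*}Y^+=o(\varepsilon^{-5})$.

Since $U$ is nondecreasing, (20) gives $Y(t)\le Y(t')+C_\eta\varepsilon(t'-t)+2\sup_{[0,t_*]}|M|$ for $t\le t'\le t_*$. Averaging over $t'\in[t,t+\iota\varepsilon^{-3}]$, where $0<\iota<1$, yields
$$\sup_{t\le\bar\tau/\varepsilon^3}Y^+(t)\le\frac{\varepsilon^3}\iota\int_0^{t_*}Y^++C_\eta\iota\varepsilon^{-2}+2\sup_{[0,t_*]}|M|.$$
By (4), the last term has mean $O(\varepsilon^{-3/2})$. As $\iota$ is arbitrary, $\varepsilon^2\,\mathbb E\sup Y^+\to0$.

Wherever $\tilde q>q$, the derivative of $\tilde q-q$ is at most $2\mu\eta/\sqrt{\tilde q}\le2\mu\sqrt\eta$. So $\tilde q\le q+\eta+2\mu\bar\tau\sqrt\eta$ on $[0,\bar\tau]$. Since $W\le x+Y^+$ and $\eta$ is arbitrary, (i) follows.

(ii) In the stationary regime, $\tilde q(\tau)\to(c+2\eta)^2$ as $\tau\to\infty$. Lemma 5.5 then gives $\varepsilon^2\bar W\le(c+2\eta)^2+o(1)$, which proves the second assertion.

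For the first, fix $\varrho<1$ and take $x\equiv0$, $\kappa=\mu-\lambda$ and $\kappa'=\kappa/2$. Relations (20)–(22) still hold, since they do not use Lemma 5.4. Set aside the terms in $R$ as before. The right side of (22) is then at most $(C\sqrt n\log n-\kappa n/4)\,\mathbb E_0T$. This coefficient is bounded above, and for $n$ above a constant it absorbs the epoch's share of $C\,\mathbb E\zeta$. Outside epochs, $Y\le n_0+R/\bar s$. Thus (21) gives $\mathbb E\int_0^tZ=O(t)$ as $t\to\infty$.

(iii) Sum (15) over the regular epochs begun by time $t$, using $nD\le C\,\mathbb E_0\int_eW$. By Lemma 5.5 and (4), they contribute at most $C\eta+o(1)$ to the quantity in question, with $C$ independent of $\eta$.

At all other times we bound the integrand by $W$.

- Outside epochs, $W<n_0$.
- If $n<1/\varepsilon$, then $\mathbb E_0\int_eW\le(n+CD)\,\mathbb E_0T\le C\varepsilon^{-5/4}\,\mathbb E_0T$.
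- If $n>\varepsilon^{-9/4}$, then $W\le2Y^+$.
- The remaining epochs have total duration $o(\varepsilon^{-3})$, and $W\le x+Y^+$.

By Lemma 5.5, each of these contributions is $o(1)$. ∎

## VI. Optimality of the LB Policy in Heavy Load

### A. A Lower Bound Valid at All Times

*Theorem 6.1:* Consider any family of policies and let $\alpha=2/3$, or consider any asymptotically unbiased family and let $\alpha=1$. Condition (H) is not assumed.

(i) In the time-varying regime, $\mathbb E\sup_{\tau\le\bar\tau}\big(q(\tau)-\varepsilon^2W(\tau/\varepsilon^3)\big)^+\to0$.

(ii) In the stationary regime, $\liminf_{\varepsilon\to0}\varepsilon^2\lambda\bar T\ge c^2$.

The main step is to show that any policy, observed inside one square, defines a scheme.

*Lemma 6.2 (Travel forced by a small backlog):* Fix $0<\eta<1$, $y_0>0$, and a grid of side $a$. Let $g$ be a density that is constant on the grid squares, with masses $p_S$. Let $I=[t_1,t_2]$ have length $|I|\ge\varepsilon^{-5/2}$, and let $\zeta\in I$ be a stopping time. Condition on the history at $t_1$, and put
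$$b_S=\frac{\varepsilon^2}{|I|}\,\mathbb E\int_{t_1}^\zeta W_S .$$
Assume that $\|\varrho(t)f_t-g\|\le2\eta^2$ on $I$ and that $\mathbb P(\zeta<t_2)\le2\eta^2$. Assume also that, for some $y\ge y_0$,
$$\sum_Sb_S\le y\quad\text{if }\alpha=2/3,\qquad \sum_S(b_S-yp_S)^+\le\eta\quad\text{if }\alpha=1.$$
Then, for $\varepsilon$ small in terms of $a$, $\eta$ and the data,
$$v\,\mathbb E\,[U(\zeta)-U(t_1)]\ge\varepsilon|I|\Big(\frac{\mu\gamma\,\Phi(g)}{\sqrt y}-C\sqrt\eta\Big).$$
Here $C$ may depend on $y_0$, but not on $a$ or $\eta$.

*Proof:* Generate the arrivals in $I$ as follows. Take a Poisson process of *virtual points* with intensity $\mu g$, and make each a real demand with probability $\min(1,\lambda f_t/\mu g)$. Add an independent Poisson process of real demands with intensity $(\lambda f_t-\mu g)^+$. Call a virtual point *void* if it is not real or arrives after $\zeta$. The expected number of void points is at most $4\eta^2\mu|I|$.

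Cut $I$ into slots of length $d=\eta\varepsilon^{-2}$, the last possibly shorter. There are at most $2|I|/d$ slots. At the end of each slot, each square $S$ lists the following sets of its virtual points, each along a shortest tour through $o_S$:

1. the real points whose service began in that slot, before $\zeta$;
2. the void points that arrived in that slot;
3. if the slot contains $\zeta$, all points still unlisted.

*Upper bound on the cost.* By Lemma 2.1(b), sets of the first type cost at most $v(U(\zeta)-U(t_1))$ in total, plus $C(m+1/a)$ per slot.

For $j$ points split among the squares, the tours cost at most $\sum_SCa\sqrt{j_S}\le C\sqrt j$. By the Cauchy–Schwarz inequality, sets of the second type thus cost at most $C\eta|I|/\sqrt d=C\sqrt\eta\,\varepsilon|I|$ in expectation. Sets of the third type cost at most $C\sqrt{|I|}=o(\varepsilon|I|)$ in expectation. The expected total cost is therefore at most
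$$v\,\mathbb E\,[U(\zeta)-U(t_1)]+C\sqrt\eta\,\varepsilon|I|.\tag{23}$$

*Lower bound on the cost.* Fix $S$ with $p_S>0$. Let $K$ be its number of virtual points, so that $\mathbb EK=\mu p_S|I|$. Given $K$, their locations are independent and uniform. They are independent of the arrival times, the uniform variables used for thinning, the other Poisson points, the service times, and the randomness of the policy.

By causality, what $S$ lists before its $(j+1)$st virtual arrival depends on these locations only through the first $j$. Given $K\ge1$, the listing is therefore a scheme $\sigma^{(K)}$ rescaled by $a$.

The time for which a point is unlisted exceeds the time it waits as a real demand before $\zeta$ by at most $d$. Also, $\sum_jh_j$ is the sum, over virtual arrivals in $S$, of the number of unlisted points found on arrival. Compensating the Poisson process gives
$$\mathbb E\big[K\,b(\sigma^{(K)})\big]\le\mu p_S\big(\varepsilon^{-2}b_S|I|+d\,\mathbb EK\big)=\varepsilon^{-2}(b_S+\mu\eta p_S)\,\mathbb EK.$$
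Apply (6) with $u=\varepsilon^{-3/2}$, and then Jensen's inequality with weights $K/\mathbb EK$. Summing over $S$, the expected total cost is at least
$$\varepsilon|I|\Big(\mu\gamma\sum_S\frac{a\,p_S}{\sqrt{y_S}}-C\sqrt\varepsilon\Big),\qquad y_S=b_S+\mu\eta p_S+\sqrt\varepsilon.\tag{24}$$

If $\alpha=2/3$, then $\sum_Sy_S\le y+C\eta$. Hölder's inequality gives
$$\sum_S\frac{a\,p_S}{\sqrt{y_S}}\ge\frac{a\big(\sum_Sp_S^{2/3}\big)^{3/2}}{\big(\sum_Sy_S\big)^{1/2}}\ge\frac{\Phi(g)}{\sqrt{y+C\eta}}.$$
If $\alpha=1$, then $y_S\le y(p_S+z_S)$ for some $z_S\ge0$ with $\sum_Sz_S\le C\eta$. Since $p/\sqrt{p+z}\ge\sqrt p-\sqrt z$ and $\sum_Sa\sqrt{z_S}\le(\sum_Sz_S)^{1/2}$, the same sum is at least $(\Phi(g)-C\sqrt\eta)/\sqrt y$.

In both cases, comparing (23) with (24) proves the lemma. ∎

*Proof of Theorem 6.1:* Fix a small $\eta>0$. By compactness, there is a grid such that every $\varphi_\tau$ is within $\eta^2$ of its grid average.

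(ii) Suppose that $\varepsilon^2\bar W<y<c^2$ along a sequence $\varepsilon\to0$, with $y$ fixed. For each such $\varepsilon$, the time averages of $\mathbb EZ$ are bounded, so $\mathbb EZ(t)$ is bounded along some sequence $t\to\infty$. Along it, (3) gives $\mathbb EU(t)/t\to\varepsilon\mu\bar s$.

Apply Lemma 6.2 with $I=[0,t]$, $\zeta=t$, and $g$ the grid average of $f$. For $\alpha=1$, its hypothesis on the $b_S$ follows from Definition 3.2. Using (1), we get $v\bar s\ge\gamma\Phi(f)/\sqrt y-C\sqrt\eta$. Letting $\eta\to0$ gives $y\ge c^2$, a contradiction.

(i) Fix $\eta_1>0$. If $q_0>0$, put $\tau_0=0$. Otherwise choose $\tau_0\in(0,\bar\tau)$ with $q\le\eta_1$ on $[0,\tau_0]$. It suffices to treat $[\tau_0,\bar\tau]$, where $q$ lies between positive constants. Constants below may depend on $\eta_1$.

Redefine $x(t)=\varepsilon^{-2}q(\varepsilon^3t)$, $\kappa=\mu c/\sqrt x$ and $Y=Z-x$. Then (20) holds, $\kappa\le C\varepsilon$, and $\varepsilon^2Y(\tau_0/\varepsilon^3)\ge-\eta_1$ for small $\varepsilon$.

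Choose $\Lambda$ large in terms of $\eta$, and then $\iota$ small in terms of both. Divide $[\tau_0/\varepsilon^3,\bar\tau/\varepsilon^3]$ into windows of length $\iota\varepsilon^{-3}$. For a window $I=[t_1,t_2]$, put
$$V=\min\big(U(t_2)-U(t_1),\,\Lambda\varepsilon|I|\big),\qquad y=\varepsilon^2x(t_1)+\eta .$$
Let $\zeta$ be the first time in $I$ at which $U-U(t_1)$ reaches $\Lambda\varepsilon|I|$ or $W$ exceeds $y\varepsilon^{-2}$. If there is no such time, let $\zeta=t_2$.

Write $\mathbb E_1,\mathbb P_1$ for conditioning on the history at $t_1$. Call the window *good* if $Y(t_1)\le0$, if $\varepsilon^3I$ lies in one piece, and if, when $\alpha=1$,
$$\frac{\varepsilon^2}{|I|}\sum_S\mathbb E_1\big|\mathcal D_S(\zeta)-\mathcal D_S(t_1)\big|\le\frac\eta2.\tag{25}$$
Goodness is determined at $t_1$. The variables $\varepsilon^2|\mathcal D_S(\zeta)-\mathcal D_S(t_1)|/|I|$ are bounded by $y$, and they tend to zero in probability by Definition 3.2. The number of windows does not depend on $\varepsilon$. So the expected number of windows violating (25) tends to zero.

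We claim that on a good window
$$\mathbb E_1V/\bar s\ge\int_I\kappa-C\sqrt\eta\,\varepsilon|I|.\tag{26}$$
We may assume that $\mathbb E_1V\le\bar s\int_I\kappa$. Then $U-U(t_1)$ reaches $\Lambda\varepsilon|I|$ with probability at most $C/\Lambda\le\eta^2$. Until it does, (3) gives
$$W\le x(t_1)+C(1+\Lambda)\iota\varepsilon^{-2}+|M-M(t_1)|.$$
Take $\iota$ so small that $C(1+\Lambda)\iota\le\eta/2$. Then (4) shows that $\mathbb P_1(\zeta<t_2)\le\eta^2+o(1)$.

Let $g$ be the grid average of $f_{t_1}$. For small $\iota$ and $\varepsilon$, both $\|f_t-g\|$ and $\|\varrho(t)f_t-g\|$ are at most $2\eta^2$ on $I$. Before $\zeta$ we have $W\le y\varepsilon^{-2}$, so $\sum_Sb_S\le y$. When $\alpha=1$, (25) also gives
$$\sum_S(b_S-yp_S)^+\le2y\eta^2+\eta/2\le\eta .$$
Thus Lemma 6.2 applies. For small $\iota$, the function $\kappa$ varies by at most $\eta\varepsilon$ on $I$. Since $V\ge U(\zeta)-U(t_1)$, the lemma and (1) give (26).

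The variables $V-\mathbb E_1V$, set to zero on windows that are not good, are martingale differences bounded by $\Lambda\iota\varepsilon^{-2}$. There are at most $\bar\tau/\iota$ of them. Their largest absolute partial sum $\mathcal M$ therefore satisfies $\mathbb E\mathcal M\le C\Lambda\sqrt\iota\,\varepsilon^{-2}$.

Given $t$, let $t'$ be the last window endpoint not later than $t$ at which $Y>0$, or $t'=\tau_0/\varepsilon^3$ if there is none. Every complete window in $[t',t]$ is good, except possibly the first, a bounded number at the ends of pieces, and those violating (25).

Integrate (20) from $t'$ to $t$. Use (26) on the good windows and $dU\ge0$ elsewhere. The resulting bound does not depend on $t$, and it gives
$$\varepsilon^2\,\mathbb E\sup_t(-Y(t))^+\le\eta_1+C(\sqrt\eta+\iota)+C\varepsilon^2\,\mathbb E\big[\mathcal M+\sup|M|\big]+o(1).$$
Finally, $W=Z-R/\bar s$, and by (4) both $\sup R$ and $\sup|M|$ have mean $O(\varepsilon^{-3/2})$. Let $\varepsilon$, $\iota$, $\eta$ and $\eta_1$ tend to zero, in this order. ∎

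### B. Consequences and Discussion

Theorems 5.2 and 6.1 together give the main result.

*Corollary 6.3:* Assume (H) and take $r=\infty$. In the time-varying regime, the LB policy satisfies
$$\mathbb E\sup_{\tau\le\bar\tau}\big|\varepsilon^2W(\tau/\varepsilon^3)-q(\tau)\big|\to0 .$$
In the stationary regime, it satisfies
$$\bar T\sim\gamma^2\,\frac{\lambda\,\Phi(f)^2}{m^2v^2(1-\varrho)^2},\qquad\text{where }\gamma^2\le\beta^2/2 .$$
For $\alpha=2/3$, both limits are optimal among all policies. For $\alpha=1$, the LB policy is asymptotically unbiased, and both limits are optimal in that class.

With $m=1$ and $\alpha=1$, the corollary at least halves the bound that [1, Theorem 4.2] gives when $f$ is unknown. It answers the question raised in [1] about optimality without knowledge of $f$, for densities satisfying (H) and with unbiasedness understood asymptotically. For other densities, a large finite $r$ comes arbitrarily close in both delay and bias.

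*Remark 6.4 (Critical load):* The result also covers loads at which no steady state exists. Take $\varrho=1$, a fixed $f$ satisfying (H), and a fixed initial state. Then $\theta=0$ and $q_0=0$, so $q(\tau)=(3\mu c\tau/2)^{2/3}$. Putting $t=\varepsilon^{-3}$ shows that, under the LB policy with $r=\infty$,
$$\frac{W(t)}{t^{2/3}}\to\Big(\frac{3m\gamma\,\Phi(f)}{2v\bar s^2}\Big)^{2/3}\quad\text{in }L^1 .$$
With $\alpha=2/3$, no policy achieves a smaller coefficient.

*Remark 6.5 (An explicit variant):* The schemes $\sigma_k$ are specified by near-optimality and not in closed form. Apply the construction in Lemma 4.1 to the scheme that waits for $K$ points and tours them, with $K$ growing slowly enough with $k$. This gives schemes of capacity $k^4$ that use only TSP computations and satisfy $\limsup_k k^2\ell\le\beta/\sqrt2$. With these schemes, Theorem 5.1 is unchanged, and Theorem 5.2 holds by the same proof with $\beta/\sqrt2$ in place of $\gamma$.

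## VII. Conclusion

We have identified the smallest backlog that a fixed fleet can asymptotically maintain, at each time, in a heavily loaded and slowly varying environment. Under condition (H) it is attained by a policy that knows nothing about the demand process, and otherwise it is approached as $r\to\infty$. Table I compares the guarantees for unbiased service.

**TABLE I. Guarantees for unbiased service (asymptotically unbiased for LB)**

| Property | DC, $r=1$ [1] | DC, $r\to\infty$ [1] | Unbiased TSP [4] | LB, $r=\infty$, under (H) |
|---|---|---|---|---|
| Vehicles | 1 | 1 | $m$ | $m$ |
| Needs $\lambda,\bar s,v$ | no | no | yes | no |
| Needs $f$ | no | yes | yes | no |
| Optimal in light load | yes | yes | no | yes |
| Constant $\mathsf K$ in (2) | $\beta^2$ | $\beta^2/2$ | $\beta^2/2$ | $\gamma^2\le\beta^2/2$, optimal |
| Time-varying regime | not analyzed | not analyzed | not analyzed | optimal at all times |

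Several questions remain. First, the analysis is asymptotic: the threshold $n_0$ is very large, and we make no claim about performance at moderate loads beyond finiteness of $\bar T$. Second, the vehicles share a queue, and we do not know whether a spatially distributed policy can follow the trajectory (5). Third, we have not computed $\gamma$. Finally, our estimates do not cover densities that change on the scale $\varepsilon^{-2}$ of a single waiting time.
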